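# Generic Uniqueness of Controllability Allocation Scores Without Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability allocation scores (CASs) divide an intervention budget among $m$ candidate inputs in order to steer $r$ target variables. Sato proved that they are unique for almost all horizons if the allocation-to-Gramian map is injective on the admissible directions at one horizon. On the simplex, this hypothesis forces $m\le r(r+1)/2+1$. We study feasible problems in which every candidate affects the target. For any $m$ and any compact convex allocation set, almost all actuator gains give uniqueness at almost all horizons, with no rank hypothesis. For polytopes, we also obtain a deterministic test that is strictly weaker than injectivity, and a version for networks with generic edge weights. On the simplex, we characterize when almost all gains give uniqueness at *every* horizon. Almost all feasible input matrices have this property if and only if $m\le r(r+1)/2$ or the kernel of the target map is invariant under the dynamics. Finally, for the simplex and independent exponential log-gains, we bound the expected deviation of nearly optimal allocations from the CAS, independently of the dynamics and the horizon. The underlying one-sided inequality has the best possible constant.

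**Index Terms.** Controllability, convex optimization, generic uniqueness, network intervention

## I. Introduction

Deciding where to intervene in a dynamical network requires a quantitative comparison of the available inputs. Sato and Terasaki [2] proposed to attach a virtual input to each node and to divide a unit budget among these inputs so as to optimize the controllability Gramian. The optimal weights, called controllability scores, rank the nodes unambiguously when the optimizer is unique. Uniqueness can fail at particular horizons [2], but Sato and Kawamura [3] proved that it holds at almost all of them.

Sato [1] extended the construction to $m$ prescribed input directions and $r$ target variables. The resulting optimizers are the volumetric and average-energy controllability allocation scores (V-CAS and AE-CAS). When the candidates and targets are the same nodes, they are called target controllability scores (TCSs). Theorems 1 and 2 of [1] give uniqueness for almost all horizons if the allocation-to-Gramian map is injective on the admissible directions, either at one horizon or in the short-time limit.

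Injectivity also underlies the later uniqueness results for weighted criteria [4] and quantum systems [5], and the quantitative allocation-error bounds of [6], [7]. On the simplex, however, it is impossible once $m>r(r+1)/2+1$. Thus, these results leave out the case of many possible interventions and few targets. The same difficulty arises in optimal experimental design, whose D- and A-criteria correspond to the two scores [8]. There, the optimal weights form a polytope [9], which is a point when the information matrices active at the optimum are independent [9], [10].

This leaves three questions. Does generic uniqueness hold without injectivity? When can the exceptional horizons be removed altogether? Must nearly optimal allocations be close to the score?

Our contributions are as follows. Throughout, the problem is assumed to be feasible.

1. For polyhedral allocation sets, we replace injectivity by a strictly weaker test on the faces, which allows any $m$ (Theorem 1). If every candidate affects the target, almost all actuator gains need no rank test at all, for any compact convex allocation set (Theorem 2).

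2. Under the same assumption on the candidates, we give a necessary and sufficient condition, on the simplex, for almost all gains to yield uniqueness at every horizon (Theorem 3). For generic input directions, it gives the exact threshold $m\le r(r+1)/2$, unless the target variables evolve autonomously (Theorem 4). For polyhedral allocation sets, we also give graph conditions under which generic edge weights yield uniqueness at almost all, or at all, horizons (Theorem 5).

3. On the simplex with independent exponential log-gains, we prove a stability inequality whose constant is sharp and depends only on the scale of the gains (Theorem 6). It converts the objective guarantees of [1, Theorem 3] into probabilistic guarantees for the allocation itself.

Several tools are borrowed. Analytic continuation in the horizon comes from [1], [3]. Proving generic uniqueness of a single convex program by differentiability of its value or by Sard-type arguments is classical; see [11], [12]. Theorem 2(a) applies that principle. Theorem 6 is in the spirit of isolation lemmas [13], and its use of exponential tails resembles the hazard-rate argument of [14].

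Section II defines the scores. Section III treats almost all horizons, and Section IV treats all horizons and networks. Section V concerns approximate computation, and Section VI concludes.

*Notation:* We write $\mathbb S^r$ for the real symmetric $r\times r$ matrices and set $d:=r(r+1)/2$. The map $\operatorname{svec}:\mathbb S^r\to\mathbb R^d$ is the usual isometry. The standard simplex is $\Delta_m$, and $e_i$ is a standard basis vector. The product $x\circ y$ and the quotient $x/y$ are entrywise. A matrix has *full rank* if it has full row rank or full column rank. A *proper algebraic set* is a set of common zeros of polynomials that are not all zero; it is closed and Lebesgue null. A set of horizons is *locally finite* if it meets every bounded interval $(0,T_1]$ in a finite set.

## II. Controllability Allocation Scoring

### A. Output Gramians and Actuator Gains

Following [1], consider
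$$
\dot x=Ax+B_0\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_m})u,\qquad y=Cx .
$$
Here $A\in\mathbb R^{n\times n}$, $B_0=(b_1\ \cdots\ b_m)$, and $C\in\mathbb R^{r\times n}$ has full row rank. The allocation $p$ ranges over a nonempty compact convex set $\mathcal P\subseteq\Delta_m$. Define
$$
W_i(T):=\int_0^T Ce^{At}b_ib_i^\top e^{A^\top t}C^\top\,dt,\qquad \Phi_T(x):=\sum_{i=1}^m x_iW_i(T).
$$
Let $G(T)\in\mathbb R^{d\times m}$ have columns $\operatorname{svec}W_i(T)$, and put $N(T):=\operatorname{Ker}G(T)$. The entries of $G$ are entire functions of $T$. As $T\downarrow0$, the matrix $G(T)/T$ tends to $G_{\rm inst}$, whose columns are $\operatorname{svec}(Cb_ib_i^\top C^\top)$.

A *gain vector* $\gamma\in\mathbb R^m_{>0}$ replaces $b_i$ by $\sqrt{\gamma_i}\,b_i$. It preserves the input directions and changes $G(T)$ to $G(T)\operatorname{diag}(\gamma)$. When no gains are mentioned, $\gamma=\mathbf 1$.

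**Assumption 1.** $\Phi_T(p)\succ O$ for some $p\in\mathcal P$.

**Assumption 2.** $W_i(T)\ne O$ for every $i$.

A vector $v$ lies in $\operatorname{Ker}W_i(T)$ exactly when the analytic function $v^\top Ce^{At}b_i$ vanishes identically. Hence neither assumption depends on $T>0$ or on $\gamma$. Assumption 1 is the feasibility assumption of [1]. Assumption 2 says that every candidate affects the target.

### B. Controllability Allocation Scores

For $W\succ O$, let $\psi$ denote either
$$
\psi_V(W):=\tfrac1r\log\det W\qquad\text{or}\qquad\psi_A(W):=-\log\operatorname{tr}W^{-1},
$$
and set $\psi:=-\infty$ at singular $W\succeq O$. The V-CAS and AE-CAS are the respective maximizers in
$$
\psi^*(\gamma):=\max_{p\in\mathcal P}\psi\big(\Phi_T(\gamma\circ p)\big).\tag{1}
$$

For both criteria, $e^\psi$ is continuous on the positive semidefinite cone, and $\psi(sW)=\psi(W)+\log s$. The gradients $W^{-1}/r$ and $W^{-2}/\operatorname{tr}W^{-1}$ are positive definite.

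Both Hessians are negative definite. This is standard for $\psi_V$. For $\psi_A$, put $g(t):=\operatorname{tr}(W+tX)^{-1}$ and $Y:=W^{-1/2}XW^{-1/2}\neq O$. At $t=0$, we have $g'=-\operatorname{tr}(W^{-1}Y)$ and $g''=2\operatorname{tr}(W^{-1}Y^2)>0$. The Cauchy–Schwarz inequality gives $g'^2\le gg''/2$, so $(\log g)''>0$.

Under Assumption 1, problem (1) therefore has a solution, and all solutions share one Gramian $W^*\succ O$, as in [1, Lemma 2]. We call $T$ *exceptional* if at least one of the two CASs is not unique at $T$.

The following observation justifies our uses of Fubini's theorem. Assumption 1 is an open condition on the data, and the optimal value is continuous. Hence the tuples consisting of feasible data, a horizon, and two distinct optimizers form a locally closed set. All projections of this set are $\sigma$-compact, and thus measurable.

On the simplex, the gains can be moved into a linear cost.

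**Lemma 1.** Let $\mathcal P=\Delta_m$, suppose that Assumption 1 holds, and put $c:=\mathbf 1/\gamma$. Then
$$
\max_{q\ge0}\big\{\psi(\Phi_T(q))-c^\top q\big\}=\psi^*(\gamma)-1,\tag{2}
$$
and the maximizers are the vectors $\gamma\circ p$ with $p$ optimal in (1).

*Proof.* Each nonzero $q\geq0$ is uniquely $s\,\gamma\circ p$, with $s=c^\top q$ and $p\in\Delta_m$. Its objective value is $\psi(\Phi_T(\gamma\circ p))+\log s-s$, and $\log s-s$ is maximized only at $s=1$. $\square$

## III. Uniqueness Analysis Without Injectivity

### A. A Test on the Faces of the Allocation Set

In this subsection, $\mathcal P$ is a polytope. For each nonempty face $F$, including $\mathcal P$ itself, let the columns of $U_F$ be a basis of $L_F:=\operatorname{span}(F-F)$. A matrix $G\in\mathbb R^{d\times m}$ satisfies the *face condition* if, for every $F$,

- $GU_F$ is injective, or
- the range of $GU_F$ contains a nonzero column of $G$.

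The next lemma shows that the second alternative excludes the relative interior of $F$ from the optimal set.

**Lemma 2.** Under Assumption 1, if $G(T)$ satisfies the face condition, then $T$ is not exceptional.

*Proof.* Suppose that $p\ne p'$ are optimal for $\psi$. Their midpoint is optimal and lies in the relative interior of a face $F$, which then contains both points. With $M:=\nabla\psi(W^*)\succ O$, optimality of the midpoint gives
$$
\operatorname{tr}(M\Phi_T(x))=0\qquad(x\in L_F).
$$
Since $\Phi_T(p-p')=O$, the matrix $G(T)U_F$ is not injective. Thus $\Phi_T(x)=W_i(T)\ne O$ for some $x\in L_F$ and some $i$. This contradicts $\operatorname{tr}(MW_i(T))>0$. $\square$

**Theorem 1.** Let $\mathcal P$ be a polytope, and suppose that Assumption 1 holds. Suppose that each face $F$ satisfies at least one of the following:

(i) $G(T_F)U_F$ has full rank for some $T_F>0$;

(ii) $G_{\rm inst}U_F$ has full rank.

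Then the exceptional horizons form a locally finite set. In particular, both CASs are unique for all sufficiently small $T>0$ and for almost all $T>0$.

*Proof.* Since $G(T)/T\to G_{\rm inst}$, (ii) implies (i). Under (i), some maximal minor of $G(T)U_F$ is a nonzero entire function. There are finitely many faces, so all these matrices have full rank outside a locally finite set. Each is then injective or onto $\mathbb R^d$. By Assumption 1, $G(T)$ has a nonzero column. Hence the face condition holds, and Lemma 2 applies. $\square$

Theorems 1 and 2 of [1] assume that $G(T_0)U_{\mathcal P}$ or $G_{\rm inst}U_{\mathcal P}$ is injective. This property passes to every face, so Theorem 1 contains both results for polytopes. The following example shows that it is strictly more general.

**Example 1 (Arbitrarily many candidates).** Let $\mathcal P=\Delta_m$ with $m\ge r$. Choose $0<t_1<\dots<t_m$ and
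$$
Cb_i=(t_i^2,t_i^4,\dots,t_i^{2^r})^\top .
$$
The $d$ exponents $2^j+2^k$, $j\le k$, are distinct and positive. Appending the row $\mathbf 1^\top$ to $G_{\rm inst}$ therefore gives a generalized Vandermonde matrix, up to row scaling. By Descartes' rule of signs, all its square submatrices are nonsingular. Thus $\operatorname{rank}(G_{\rm inst}U_F)=\min(k-1,d)$ for every face with $k$ vertices. Likewise, $CB_0$ has rank $r$, which gives Assumption 1.

Theorem 1 therefore applies for every $A$ and every $m\geq r$. The hypotheses of [1] fail whenever $m>d+1$.

### B. Generic Actuator Gains

We next show that generic gains enforce the face condition. The null set below depends on the matrix only through its kernel, which will be essential in Section IV.

**Lemma 3.** Let $\mathcal P$ be a polytope, and let $N\subset\mathbb R^m$ be a subspace containing no $e_i$. For almost all $\gamma$, the matrix $G\operatorname{diag}(\gamma)$ satisfies the face condition for every $G$ with kernel $N$.

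*Proof.* Suppose that both alternatives fail for a face $F$. Then some nonzero $x\in L_F$ has $\gamma\circ x\in N$, and the subspace $\gamma\circ L_F+N$ contains no $e_i$. Its orthogonal complement lies in no coordinate hyperplane, and hence contains a vector $u$ with no zero entry. We have $u\in N^\perp$ and $v:=\gamma\circ u\in L_F^\perp$.

Consider the smooth map $\Xi(u,v):=v/u$ on the open subset of $N^\perp\times L_F^\perp$ where it is defined. At our point, its value is $\gamma$ and its derivative is
$$
(\dot u,\dot v)\mapsto(\dot v-\gamma\circ\dot u)/u .
$$
The range of this derivative is orthogonal to $x\circ u\ne0$, because $x^\top\dot v=0$ and $(\gamma\circ x)^\top\dot u=0$. Thus $\gamma$ is a critical value of $\Xi$. By Sard's theorem [15], the critical values of a $C^\infty$ map form a null set. Taking the union over the faces finishes the proof. $\square$

**Lemma 4.** Let $\mathcal P$ be a polytope. Let $G(w,T)$ be a real $d\times m$ matrix of entire functions of $(w,T)$ whose Taylor coefficients in $T$ at zero are polynomials in $w$. Suppose that the face condition holds on a dense subset of some nonempty open set of pairs $(w,T)$. Then, for $w$ outside a proper algebraic set, it fails only on a locally finite set of horizons.

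*Proof.* The face condition is determined by the ranks of the finitely many matrices $GU_F$, $Ge_i$, and $(GU_F\ \ Ge_i)$. From each, choose a largest minor that is not identically zero, using $1$ if the matrix vanishes identically. Let $\chi\not\equiv0$ be the product of these minors.

All the ranks are constant on the open dense set $\{\chi\ne0\}$. By hypothesis, the face condition holds at some point of this set, and hence throughout it. The set of $w$ with $\chi(w,\cdot)\equiv0$ is the common zero set of the Taylor coefficients of $\chi$, so it is a proper algebraic set. For any other $w$, the zeros of $\chi(w,\cdot)$ are locally finite. $\square$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(a) For any compact convex $\mathcal P$ and each $T>0$, both CASs are unique for almost all $\gamma$. Consequently, for almost all $\gamma$, they are unique for almost all $T$.

(b) If $\mathcal P$ is a polytope, the exceptional horizons form a locally finite set for every $\gamma$ outside a proper algebraic set.

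*Proof.* The value $\psi^*(\gamma)$ is continuous and nondecreasing in each coordinate. Hence all its partial derivatives exist almost everywhere. Fix such a $\gamma$ and an optimizer $p$. The function $\gamma'\mapsto\psi^*(\gamma')-\psi(\Phi_T(\gamma'\circ p))$ is nonnegative and vanishes at $\gamma$. Therefore
$$
\frac{\partial\psi^*}{\partial\gamma_i}(\gamma)=p_i\operatorname{tr}\big(\nabla\psi(W^*)W_i(T)\big).
$$
The trace is positive and independent of the optimizer, so this identity determines $p$. Fubini's theorem gives the second claim of (a).

For (b), Lemma 3 with $N=N(T)$ shows that $G(T)\operatorname{diag}(\gamma)$ satisfies the face condition on a dense subset of $\mathbb R^m_{>0}\times\mathbb R_{>0}$. Now apply Lemmas 4 and 2. $\square$

Some gains must be excluded. For instance, two identical candidates with equal gains and $\mathcal P=\Delta_2$ make every horizon exceptional.

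## IV. Uniqueness at Every Horizon

### A. An Exact Criterion

Changing the gains may remove an exceptional horizon, or it may only move it.

**Example 2 (A persistent exceptional horizon).** Let
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B_0=I_2,\quad C=(1\ \ 0),\quad\mathcal P=\Delta_2 .
$$
Then $W_1(T)=T$ and $W_2(T)=T^3/3$. The hypothesis of [1, Theorem 2] holds, but every $\gamma$ has the exceptional horizon $\sqrt{3\gamma_1/\gamma_2}$.

To distinguish the two cases, define $\mathcal A(X):=AX+XA^\top$ on $\mathbb S^n$. Let $H$ be the linear map
$$
Hx:=\Big(C\mathcal A^k\big(B_0\operatorname{diag}(x)B_0^\top\big)C^\top\Big)_{0\le k<n(n+1)/2}.
$$
Its $k$th block is the $(k+1)$st derivative of $\Phi_T(x)$ at $T=0$. Analyticity and the Cayley–Hamilton theorem give
$$
\operatorname{Ker}H=\bigcap_{T>0}N(T).
$$
In particular, $\operatorname{rank}G(T)\le\operatorname{rank}H$. The relevant condition is
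$$
\operatorname{rank}G(T_0)=\operatorname{rank}H\quad\text{for some }T_0>0.\tag{3}
$$
It permits dependencies among the Gramians, provided that at one horizon the only dependencies are those present at all horizons.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

(a) Suppose that (3) holds, and that either $\mathcal P$ is a polytope or $\operatorname{rank}H=m$. Then, for almost all $\gamma$, both CASs are unique at every $T>0$.

(b) Suppose that (3) fails and $\mathcal P=\Delta_m$. For each criterion and each nonempty open interval $\mathcal I\subset\mathbb R_{>0}$, there is a nonempty open set of gains for which the CAS is nonunique at some $T\in\mathcal I$.

Thus, on the simplex, (3) is necessary and sufficient for almost all gains to have no exceptional horizon.

*Proof.* We first prove (a). By (3) and analyticity, $N(T)=\operatorname{Ker}H$ outside a countable set $Z$, which does not depend on $\gamma$. Theorem 2(a) handles all $T\in Z$ outside a countable union of null sets of gains. For a polytope, one application of Lemma 3 with $N=\operatorname{Ker}H$, followed by Lemma 2, handles all $T\notin Z$ simultaneously. If $\operatorname{rank}H=m$, then $\Phi_T$ is injective for $T\notin Z$, which also gives uniqueness.

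We prove (b) in three steps.

*Step 1: A dependency that moves with the horizon.* Shrink $\mathcal I$ so that every set of columns of $G(T)$ has constant rank on it. Let $J_0$ index a column basis. For $j\notin J_0$, there is a unique $x^j(T)\in N(T)$ supported on $J_0\cup\{j\}$ with $j$th entry $1$. These vectors are analytic in $T$ and form a basis of $N(T)$.

If they were all constant on $\mathcal I$, analytic continuation would put them in $\operatorname{Ker}H$, and (3) would hold. Hence some $x:=x^j$ has $x'(T_1)\ne0$ at some $T_1\in\mathcal I$. Since the $j$th entry of $x'$ vanishes, $x(T_1)$ and $x'(T_1)$ are linearly independent.

Put $J:=J_0\cup\{j\}$, and identify $\mathbb R^J$ with the vectors supported on $J$. The kernel of $\Phi_T$ on $\mathbb R^J$ is spanned by $x(T)$.

*Step 2: Gains that make this dependency active.* A vector annihilated by the $W_i(T)$ with $i\in J$ is annihilated by all the $W_i(T)$. By Assumption 1, $\Phi_T(q)\succ O$ for every $q\in\mathbb R^J_{>0}$. For such $q$ and $T\in\mathcal I$, define
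$$
u_i(q,T):=\operatorname{tr}\big(\nabla\psi(\Phi_T(q))W_i(T)\big)>0\qquad(i=1,\dots,m).
$$
The subvector $u_J$ satisfies
$$
x(T)^\top u_J(q,T)=0.\tag{4}
$$
Given $\tau_i>0$ for $i\notin J$, define $c(q,T,\tau)$ by $c_i:=u_i$ on $J$ and $c_i:=u_i+\tau_i$ off $J$.

For these costs, $q$ satisfies the first-order conditions of the concave problem (2), so it is a maximizer. For small $|t|$, the vector $q+tx(T)$ is nonnegative and has the same Gramian. By (4), it also has the same cost. Lemma 1 shows that the CAS with gains $\mathbf 1/c$ is nonunique at $T$.

*Step 3: These gains fill an open set.* The derivative $\partial_qu_J$ is the Hessian of $\psi(\Phi_T(\cdot))$ on $\mathbb R^J$. Since $\psi$ has a negative definite Hessian, this symmetric matrix has kernel $\operatorname{span}\{x(T)\}$ and range $x(T)^\perp$. Hence $u_J(\cdot,T_1)$ is a submersion into the hyperplane $x(T_1)^\perp$, and its image is relatively open.

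As $x'(T_1)$ is not parallel to $x(T_1)$, we can choose $q_1$ with $x'(T_1)^\top u_J(q_1,T_1)\ne0$. Differentiating (4) gives
$$
x(T_1)^\top\partial_Tu_J(q_1,T_1)=-x'(T_1)^\top u_J(q_1,T_1)\ne0 .
$$
Thus the derivatives of $u_J$ in $q$ and $T$ together span $\mathbb R^J$. The variables $\tau_i$ supply the remaining coordinates. The derivative of $c$ at $(q_1,T_1,\mathbf 1)$ is therefore onto $\mathbb R^m$, and the image of $c$ contains a nonempty open set. $\square$

### B. Generic Input Directions

For generic $B_0$, condition (3) can be evaluated explicitly, whatever $A$ and $C$ are.

**Theorem 4.** Fix $A$, $C$, and $m$, and let $\mathcal P=\Delta_m$.

(a) Suppose that $m\le r(r+1)/2$ or $A\operatorname{Ker}C\subseteq\operatorname{Ker}C$. Then almost every $B_0$ satisfying Assumption 1 has no exceptional horizon.

(b) Otherwise, fix either criterion and any nonempty open interval $\mathcal I\subset\mathbb R_{>0}$. The matrices $B_0$ that satisfy Assumption 1 and have a nonunique CAS at some $T\in\mathcal I$ form a set of positive measure.

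*Proof.* Define
$$
\mathcal Y_T:=\Big\{\int_0^Te^{A^\top t}C^\top MCe^{At}\,dt:\ M\in\mathbb S^r\Big\},\qquad\mathcal Y_*:=\sum_{T>0}\mathcal Y_T .
$$
The evaluation map $Y\mapsto(b_i^\top Yb_i)_{i=1}^m$ sends $\mathcal Y_T$ onto $N(T)^\perp$ and $\mathcal Y_*$ onto $(\operatorname{Ker}H)^\perp$.

On a fixed $k$-dimensional subspace of $\mathbb S^n$, this map has rank $\min(m,k)$ for almost all $B_0$. Indeed, as long as some nonzero form in the subspace vanishes at $b_1,\dots,b_{i-1}$, we can choose $b_i$ where that form does not vanish. This attains the stated rank, so a minor of that size is a nonzero polynomial in $B_0$.

We have $\dim\mathcal Y_T\le d$, with equality for small $T$ because $M\mapsto C^\top MC$ is injective. Hence almost all $B_0$ satisfy Assumption 2 and
$$
\max_T\operatorname{rank}G(T)=\min(m,d),\qquad\operatorname{rank}H=\min(m,\dim\mathcal Y_*).
$$
For these $B_0$, condition (3) holds exactly when $m\le d$ or $\dim\mathcal Y_*=d$.

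The space $\mathcal Y_*$ is spanned by the matrices $e^{A^\top t}zz^\top e^{At}$ with $t\ge0$ and $z\in\operatorname{Range}C^\top$. It contains the $d$-dimensional space $C^\top\mathbb S^rC$. The two coincide exactly when every $e^{A^\top t}$ preserves $\operatorname{Range}C^\top$, that is, when $A\operatorname{Ker}C\subseteq\operatorname{Ker}C$.

Finally, each map $B_0\mapsto B_0\operatorname{diag}(\sqrt\gamma)$ is a linear isomorphism. By Fubini's theorem, a measurable set $\mathcal E$ of input matrices is null if and only if
$$
\{\gamma:B_0\operatorname{diag}(\sqrt\gamma)\in\mathcal E\}
$$
is null for almost all $B_0$. Both claims now follow from Theorem 3. In case (b), Assumption 1 holds for almost all $B_0$, since $m>d\ge r$ makes $CB_0$ generically of rank $r$. $\square$

### C. Networks with Generic Edge Weights

In a nodewise model, the inputs are normalized and the gains are not free. The edge weights can take over their role.

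Fix a directed graph without loops on $\{1,\dots,n\}$, and prescribe the diagonal of $A$ arbitrarily. An edge $j\to k$ carries a free real weight $A_{kj}$, and all other off-diagonal entries are zero. Let $w$ collect the weights. Take $b_i=e_{\nu_i}$ for distinct candidate nodes $\nu_1,\dots,\nu_m$, and let $C$ select $r$ distinct target nodes. The two node sets may overlap in any way, and paths may have length zero.

We say that the candidates have *private paths* if there are distinct sets $J_1,\dots,J_m$, each of one or two targets, and paths from each $\nu_i$ to every node of $J_i$, such that

- no edge of these paths starts at a target, and
- no non-target node lies on paths of two different candidates.

**Theorem 5.** In this setting, let $\mathcal P$ be a polytope.

(a) Suppose that every candidate has a path to a target. For every $w$ that lies outside a proper algebraic set and satisfies Assumption 1, the exceptional horizons form a locally finite set.

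(b) If the candidates have private paths, almost every $w$ satisfying Assumption 1 has no exceptional horizon.

*Proof.* For a positive diagonal matrix $D$, the map $A\mapsto D^{-1}AD$ preserves the diagonal and acts on $w$ as a linear isomorphism. It changes the Gramians to
$$
\gamma_iD_C^{-1}W_i(T)D_C^{-1},\qquad\gamma_i:=D_{\nu_i\nu_i}^2,\quad D_C:=CDC^\top .
$$
A common congruence multiplies $G$ on the left by an invertible matrix, which does not affect the face condition. Hence this condition holds for $D^{-1}AD$ exactly when it holds for $A$ with gains $\gamma$.

For nonnegative weights and $t>0$, the matrix $e^{At}$ is nonnegative. Its $(k,j)$ entry is positive exactly when a path of positively weighted edges leads from $j$ to $k$. In case (a), Assumption 2 therefore holds for all $w>0$. Applying Lemma 3 with $D$ close to $I$ shows that the face condition holds on a dense subset of $\{w>0,\ T>0\}$. Lemmas 4 and 2 prove (a).

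For (b), put weight one on the private paths and zero elsewhere. Then $W_i(1)$ is positive on $J_i\times J_i$ and zero outside it. In a vanishing linear combination of these matrices, the off-diagonal entries force the coefficients with $|J_i|=2$ to vanish. The diagonal entries then eliminate the rest. Thus $G(1)$ has full column rank for these weights, and by analyticity for almost all $w$.

For each such $w$, Assumption 2 holds and $N(T)=\{0\}$ outside a countable set. Only countably many subspaces $N(T)$ therefore occur. By Lemma 3, for almost all $D$, the system $D^{-1}AD$ satisfies the face condition at every horizon. Lemma 2 and the Fubini argument in the proof of Theorem 4 give (b). $\square$

The TCS satisfies Assumption 1 and has private paths with $J_i=\{\nu_i\}$. Thus, on every graph and for every target set, almost all edge weights allow "almost all horizons" in [1, Corollary 2] to be replaced by "all horizons."

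## V. Approximate Computation of CASs

### A. A Sharp Stability Inequality

Uniqueness alone does not tell us how accurately (1) must be solved. We now bound the required accuracy without using any singular value of $G(T)$.

Let $\mathcal P=\Delta_m$, and fix $T>0$ and a criterion. Define the loss
$$
\ell(p):=\psi^*(\gamma)-\psi(\Phi_T(\gamma\circ p)).
$$
For the V-CAS, this is the log-determinant gap divided by $r$. For the AE-CAS, it is the logarithm of the energy ratio. Choose random gains
$$
\gamma_i=e^{\sigma\xi_i},\tag{5}
$$
where $\sigma>0$ and the $\xi_i$ are independent exponential variables of mean one. Under Assumptions 1 and 2, the CAS $p^*$ is almost surely unique by Theorem 2(a). For $\varepsilon>0$, let
$$
\omega_i(\varepsilon):=\max\{p_i^*-p_i:\ p\in\Delta_m,\ \ell(p)\le\varepsilon\}
$$
be the largest weight that candidate $i$ can lose in an $\varepsilon$-optimal allocation.

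**Theorem 6.** Let $\mathcal P=\Delta_m$, suppose that Assumptions 1 and 2 hold, and draw the gains from (5). For either criterion and all $T,\varepsilon>0$,
$$
\mathbb E\sum_{i=1}^m\omega_i(\varepsilon)^2\le2\Big(1+\frac1\sigma\Big)\varepsilon\tag{6}
$$
and
$$
\mathbb E\max_{\ell(p)\le\varepsilon}\|p-p^*\|_1^2\le8\min(m,d)\Big(1+\frac1\sigma\Big)\varepsilon.\tag{7}
$$
For each $\sigma$ and each criterion, no smaller constant in (6) is valid for all systems and all $\varepsilon$.

*Proof.* We first prove (6). Fix $i$ and condition on the other gains. With $a:=1/\sigma$, the cost $s:=c_i=1/\gamma_i$ has density $as^{a-1}$ on $(0,1)$. Define
$$
\Lambda(y):=\sup\Big\{\psi(\Phi_T(q))-\sum_{j\ne i}c_jq_j:\ q\ge0,\ q_i=y\Big\},
$$
$$
\varphi(s):=\sup_{y\ge0}\{\Lambda(y)-sy\},\qquad R(s,y):=\varphi(s)+sy-\Lambda(y)\ge0 .
$$
By Lemma 1, the convex function $\varphi$ is finite for $s>0$. The function $\Lambda$ is concave, and it is finite for $y>0$. Let $z(s)$ be the negative of the right derivative of $\varphi$. Then $z$ is nonincreasing, and for almost all $s$,
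$$
z(s)=p_i^*/s,\qquad R(s,z(s))=0 .
$$

If $\ell(p)\le\varepsilon$, taking $q=\gamma\circ p$ shows that $R(s,p_i/s)\le\varepsilon$. By convexity in $y$, the same bound holds on the interval $[z(s)-\omega_i/s,\ z(s)]$. Consequently,
$$
\omega_i^2\le2s^2\int_0^\infty(z(s)-y)_+\,\mathbf 1_{\{R(s,y)\le\varepsilon\}}\,dy.\tag{8}
$$

For $y>0$, let $s_y$ be the supremum of $\{s\in(0,1):z(s)>y\}$, with $s_y:=0$ if this set is empty. On $(0,s_y)$, the function $R(\cdot,y)$ is nonnegative, decreasing, and locally Lipschitz. Its derivative is $y-z(s)$ almost everywhere. It can decrease by at most $\varepsilon$ after reaching the level $\varepsilon$, so
$$
\int_0^{s_y}(z(s)-y)\,\mathbf 1_{\{R(s,y)\le\varepsilon\}}\,ds\le\varepsilon .
$$
Integrating (8) against the density of $s$ therefore gives
$$
\mathbb E_s\,\omega_i^2\le2\varepsilon a\int_0^\infty s_y^{a+1}\,dy .
$$
On the other hand,
$$
\mathbb E_s\,p_i^*=\int_0^1as^az(s)\,ds=\frac a{a+1}\int_0^\infty s_y^{a+1}\,dy .
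$$
Thus $\mathbb E\,\omega_i^2\le2(a+1)\varepsilon\,\mathbb E\,p_i^*$. Summing over $i$ proves (6).

Next, we prove (7). On the support of $p^*$, the first-order conditions of (2) read $c_i=\operatorname{tr}(\nabla\psi(W^*)W_i(T))$. Any $x\in N(T)$ supported there satisfies $c^\top x=0$, so uniqueness forces $x=0$. The support therefore has at most $\min(m,d)$ elements. If $\ell(p)\le\varepsilon$, then
$$
\|p-p^*\|_1^2=4\Big(\sum_i(p_i^*-p_i)_+\Big)^2\le4\min(m,d)\sum_i\omega_i^2 ,
$$
and (7) follows from (6).

Finally, we prove sharpness. Take $A=O$, $T=1$, $C=I_r$, and $B_0=(I_r\ \ I_r)$, with $r\ge2$. The candidates form $r$ identical pairs. In pair $j$, let $\mu_j$ and $\mu_j+\eta_j$ be the smaller and larger log-gains. The variables $\mu_j,\eta_j$ are all independent, and $\eta_j$ is exponential with mean $\sigma$.

The CAS uses only the stronger candidate of each pair. Its weights are
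$$
\pi_j=\frac1r\quad\text{(V-CAS)},\qquad\pi_j=\frac{e^{-(\mu_j+\eta_j)/2}}{\sum_ke^{-(\mu_k+\eta_k)/2}}\quad\text{(AE-CAS)}.
$$
For any allocation, let $P_j$ be the weight of the stronger candidate plus $e^{-\eta_j}$ times that of the weaker one. The respective losses are
$$
\sum_j\pi_j\log\frac{\pi_j}{P_j}\qquad\text{and}\qquad\log\sum_j\frac{\pi_j^2}{P_j}.
$$
Let $\omega$ denote $\omega_i(\varepsilon)$ for the stronger candidate of pair 1. Let $\pi^\circ$ be the value of $\pi_1$ when $\eta_1$ is set to zero. We use two ways of moving weight $t\le\pi_1$ away from this candidate.

- Moving it to the weaker partner incurs loss $t\eta_1(1+o(1))$ as $\eta_1\downarrow0$. With $\eta_1=\varepsilon y$ and the other variables fixed, this gives $\liminf_{\varepsilon\downarrow0}\omega\ge\min(\pi^\circ,1/y)$.

- Moving it to the other stronger candidates, in proportion to their weights, incurs loss $\kappa t^2/(2\pi_1(1-\pi_1))+O(t^3)$. Here $\kappa=1$ for the V-CAS and $\kappa=2$ for the AE-CAS. With all gains fixed, this gives $\liminf_{\varepsilon\downarrow0}\omega^2/\varepsilon\ge2\pi_1(1-\pi_1)/\kappa$.

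Split $\mathbb E\,\omega^2$ over the events $\{\eta_1\le L\varepsilon\}$ and $\{\eta_1>L\varepsilon\}$, and substitute $\eta_1=\varepsilon y$ in the first part. Apply Fatou's lemma to both parts, and then let $L\to\infty$. Since $\int_0^\infty\min(\pi^\circ,1/y)^2\,dy=2\pi^\circ$, symmetry among the pairs yields
$$
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E\sum_i\omega_i^2\ge\frac2\sigma\,\mathbb E[r\pi^\circ]+\frac2\kappa\,\mathbb E[r\pi_1(1-\pi_1)].\tag{9}
$$

For the V-CAS, the right side equals $2/\sigma+2-2/r$. For the AE-CAS, the strong law of large numbers and Fatou's lemma give
$$
\liminf_{r\to\infty}\mathbb E[r\pi^\circ]\ge\frac{\mathbb E\,e^{-\mu_1/2}}{\mathbb E\,e^{-(\mu_1+\eta_1)/2}}=1+\frac\sigma2,\qquad\liminf_{r\to\infty}\mathbb E[r\pi_1(1-\pi_1)]\ge1 .
$$
In both cases, the lower limit of the right side of (9) as $r\to\infty$ is at least $2/\sigma+2$. $\square$

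### B. Surrogate Candidate Gramians

Write $W(p):=\Phi_T(\gamma\circ p)$. Let $\widehat p$ maximize $\psi(\widehat W(p))$ over $\Delta_m$, where $\widehat W(p)=\sum_ip_i\widehat W_i$ and $\widehat W_i\succeq O$. For $0<\delta<1$, call $\widehat p$ a *$\delta$-accurate surrogate score* if
$$
(1-\delta)W(p)\preceq\widehat W(p)\preceq(1+\delta)W(p)\qquad\text{for }p\in\{p^*,\widehat p\}.
$$
This is the hypothesis under which [1, Theorem 3] bounds the objective loss. We can now bound the allocation error as well.

**Corollary 1.** Under the hypotheses of Theorem 6, fix $\delta,\beta\in(0,1)$. With probability at least $1-\beta$, every $\delta$-accurate surrogate score satisfies
$$
\|\widehat p-p^*\|_1^2\le\frac{8\min(m,d)}\beta\Big(1+\frac1\sigma\Big)\log\frac{1+\delta}{1-\delta}.
$$

*Proof.* As in [1], monotonicity and scaling give
$$
\psi(W(\widehat p))+\log(1+\delta)\ge\psi(\widehat W(\widehat p))\ge\psi(\widehat W(p^*))\ge\psi(W(p^*))+\log(1-\delta).
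$$
Hence $\ell(\widehat p)\le\log\frac{1+\delta}{1-\delta}$. Apply (7) and Markov's inequality. $\square$

**Remark 1.** Here $p^*$ is the score for the perturbed gains. Since $1\le\gamma_i\le e^{\sigma\max_j\xi_j}$, its loss in the unperturbed problem is at most $\sigma\max_j\xi_j$, whose mean is at most $\sigma(1+\log m)$. Thus (5) can also serve as a tie-breaking rule with a controlled loss.

## VI. Conclusions

### A. Summary

For feasible problems in which every candidate affects the target, generic gains make both CASs unique at almost all horizons, regardless of the number of candidates. For polytopes, a test on the faces gives the same conclusion for a specified system and strictly extends the uniqueness theorems of [1]. On the simplex, condition (3) determines exactly whether generic gains remove every exceptional horizon. Under the random gains (5), uniqueness on the simplex also holds quantitatively, with constants independent of the dynamics and the horizon.

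### B. Future Work

We have not determined whether Theorem 3(a) extends to nonpolyhedral allocation sets when $\operatorname{Ker}H\ne\{0\}$, or whether the dimension factor in (7) is optimal. For networks, we have proved only a sufficient graph condition for uniqueness at every horizon. Theorem 5 also does not cover families such as graph Laplacians, in which the diagonal is tied to the edge weights.
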